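# The exact optimal rate of continuous first order methods under quadratic functional growth, and a restart test that beats it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart schemes that decide from observed progress are usually measured against the best schedule fixed in advance. This paper determines what fixed schedules can achieve and shows that a test can do better. We consider unconstrained smooth convex problems with quadratic functional growth, known parameters and unrestricted dimension, as the condition number $\kappa$ tends to infinity. Among deterministic first order methods that depend continuously on the oracle answers, the best worst-case rate after $N$ calls is $\exp(-(c_\star+o(1))N/\sqrt\kappa)$, up to a prefactor depending on $\kappa$. This class contains every method with prescribed coefficients and restart times. The constant $c_\star\approx0.8303$ is the maximum of an explicit ratio of a logarithm to an elliptic integral, and a periodic partial restart attains it. We then construct a scheme with one binary test per cycle whose worst-case constant is strictly larger than $c_\star$. Hence no continuous method is minimax optimal in this setting.

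**Index Terms.** Convex Optimization, Accelerated First Order Methods, Restart Schemes, Oracle Complexity.

## I. Introduction

Accelerated first order methods [2], [3] reduce the objective error of a smooth convex problem at the rate $O(1/N^2)$. They can be made to converge linearly if the objective grows at least quadratically away from its optimal set [4]. This quadratic functional growth (QFG) condition is weaker than strong convexity and allows several minimizers. The resulting bounds have the form $\exp(-cN/\sqrt\kappa)$, and we call $c$ the *rate constant*.

Several constants are known. Restarting FISTA with the best fixed period gives $1/e$ [4]. The schemes in [1], [5], [6] instead restart according to observed progress. In particular, Alamo, Krupa and Limon [1] obtain $\ln 15/(4e)$ without knowing the growth parameter, and take the optimal fixed-rate restart as their benchmark. Constant momentum gives $1/2$ [7], or $2-\sqrt2$ if the minimizer is unique [8]. These guarantees also cover composite problems. In the other direction, the lower bound for strongly convex functions [10] gives $c\le2$.

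Two questions remain. What is the best constant for a method designed in advance? Is a performance-based test only a substitute for unknown parameters, or can it help when they are known?

Neighbouring classes suggest that tests cannot help. For smooth convex functions [11], [12] and smooth strongly convex functions [9], [10], the minimax rates are attained with prescribed coefficients. Optimality among such fixed-step methods is studied in [13], [14]. Adaptivity is known to help within the restricted family of gradient descent [17].

We answer both questions for smooth problems as $\kappa\to\infty$.

1. A fixed-rate *partial* restart attains every constant below an explicit $c_\star\approx0.8303$, without uniqueness of the minimizer (Theorem 1).
2. In high dimension, no deterministic method that is continuous in the oracle answers exceeds $c_\star$. The method may be nonlinear, have unlimited memory and know the optimal value (Theorem 2).
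3. A scheme that advances or delays a restart according to a binary test exceeds $c_\star$ (Theorem 3).

We do not quantify the improvement in Theorem 3, and we do not determine the optimal constant of discontinuous methods.

The lower bound uses convex interpolation [15] and the doubly hyperdominant multipliers of robust control [14], [19]. Factorizations of multiplier matrices also appear in [13]. We pass from linear to arbitrary continuous methods by a fixed point argument modelled on the existence proof for market equilibria [16].

Section II states the problem. Section III presents the fixed-rate scheme, Section IV proves its optimality, and Section V adds the test. Section VI concludes.

*Notation.* Norms are Euclidean, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. Auxiliary symbols are local to each appendix.

## II. Problem statement

We seek $f^*=\min_{x\in\mathbb R^n}f(x)$ from a starting point $x_0$. The projection of $x$ onto the optimal set is denoted by $\bar x$.

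**Assumption 1.** For known constants $0<\mu<L$:

(i) $f$ is convex, has a minimizer, and has an $L$-Lipschitz gradient.

(ii) $f(x)-f^*\ge\frac\mu2\|x-\bar x\|^2$ for every $x$.

We scale $f$ so that $L=1$, and write $\kappa=1/\mu$ and $q=1/(\kappa-1)$.

**Definition 1.** A method with $N$ oracle calls generates
$$y_j=\Psi_j\big((f(y_i),\nabla f(y_i))_{i<j}\big),\qquad j=1,\dots,N+1,$$
and returns $y_{N+1}$. The maps $\Psi_j$ may depend on $\kappa,n,N,x_0$. The method is *continuous* if each $\Psi_j$ is continuous. It *attains the constant* $c$ if, for every sufficiently large $\kappa$, there is $K_\kappa$ such that
$$f(y_{N+1})-f^*\le K_\kappa\, e^{-cN/\sqrt\kappa}\,(f(x_0)-f^*)$$
for all $n,N,x_0$ and all $f$ satisfying Assumption 1.

**Notation 1.** For $\gamma>0$, let
$$S_\gamma(r)=1+\gamma r^2,\qquad I_\gamma(r)=\frac{1+r}{S_\gamma(r)},\qquad T_\gamma(r',r'')=\int_{r'}^{r''}\frac{dr}{\sqrt{2rS_\gamma(r)}}.$$
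For $0<r_0<r_1$, the equality $I_\gamma(r_0)=I_\gamma(r_1)$ holds exactly when $\gamma=1/(r_0+r_1+r_0r_1)$. With this $\gamma$, define
$$c(r_0,r_1)=\frac{\ln\frac{1+r_1}{1+r_0}}{T_\gamma(r_0,r_1)},\qquad c_\star=\sup_{0<r_0<r_1}c(r_0,r_1).\tag{1}$$

**Property 1.** The supremum in (1) is attained, and $c_\star>0.8302>2\sqrt2-2$.

*Proof.* See Appendix E.

Numerically, $c_\star\approx0.8303$ at $(r_0,r_1)\approx(0.61,3.23)$. These approximations are not used in the proofs. In Sections III and V we fix a maximizer and its $\gamma$, and put
$$T=T_\gamma(r_0,r_1),\qquad t=\frac{1+r_0}{1+r_1}=e^{-c_\star T}.$$

## III. Optimal fixed-rate restart scheme

Our schemes keep a pair $(x,z)$, where $x=y-\nabla f(y)$ for the latest query $y$.

**Notation 2.** For such a pair, let
$$E=\frac{f(y)-f^*-\frac12\|\nabla f(y)\|^2}{q},\qquad u=x-\bar x,\qquad w=x-z,\qquad U=\tfrac12\|u\|^2,$$
$$V_{r,S}(x,z)=rE+U-\langle u,w\rangle+\frac{\|w\|^2}{2S}.\tag{2}$$

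> **Algorithm 1:** $\mathrm{Arc}(\gamma,r',r'')$, acting on $(x,z)$.
>
> Set $r\gets r'$. While $r<r''$:
> 1. Let $r_+$ be the larger root of $(r_+-r)^2=2qr_++\gamma q(2r+q)r_+^2$.
> 2. Set $b\gets(r_+-r)/q$ and $\vartheta\gets1-\frac r{r_+}\sqrt{S_\gamma(r_+)/S_\gamma(r)}$.
> 3. Set $y\gets x-\vartheta(x-z)$ and $g\gets\nabla f(y)$.
> 4. Set $x\gets y-g$, $z\gets z-bg$ and $r\gets r_+$.

**Property 2.** Let Assumption 1 hold.

(i) $E\ge U$ and $f(x)-f^*\le qE$. If $1+r>S\ge1$, then $V_{r,S}\ge\epsilon_0(E+\|w\|^2)$ for some $\epsilon_0(r,S)>0$.

(ii) Let $0<r'<r''<1/\gamma$. As $q\to0$, Algorithm 1 makes $T_\gamma(r',r'')/\sqrt q+O(1)$ calls. Its final value of $V_{r'',S_\gamma(r'')}$ is at most $1+O(\sqrt q)$ times its initial value of $V_{r',S_\gamma(r')}$.

(iii) If $1+r'=t'(1+r)$ and $S'=t'S$ with $0<t'<1$, then
$$V_{r',S'}\big(x,x+t'(z-x)\big)=t'V_{r,S}(x,z)-(1-t')(E-U).$$

*Proof.* See Appendix A.

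A full restart would set $z\gets x$. The operation in (iii) keeps a fraction of the momentum.

> **Algorithm 2:** Fixed-rate partial restart.
>
> Set $x,z\gets x_0-\nabla f(x_0)$. Repeat the cycle:
> 1. Set $z\gets x+t(z-x)$.
> 2. Run $\mathrm{Arc}(\gamma,r_0,r_1)$.
>
> Return the value of $x$ after the last completed cycle.

**Theorem 1.** Under Assumption 1, Algorithm 2 attains every constant $c<c_\star$.

*Proof.* Initially $qV_{r_1,S_\gamma(r_1)}\le(1+r_1)(f(x_0)-f^*)$. By Property 2, each cycle costs $T/\sqrt q+O(1)$ calls and multiplies this potential by at most $(1+O(\sqrt q))e^{-c_\star T}$. Property 2(i) converts this into the objective bound. ∎

## IV. Lower bound for continuous methods

**Theorem 2.** For every $c>c_\star$ there are $K$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge1$ and $n\ge(N+1)(N+2)$. For every continuous method there is an $f$ satisfying Assumption 1, with a unique minimizer and $f^*=0$, such that
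$$f(y_{N+1})\ge\frac{e^{-cN/\sqrt\kappa}}{K\kappa}\,f(x_0)>0.$$

*Proof.* See Appendices B and C.

Thus $c_\star$ is the optimal constant of continuous methods, and also of methods with prescribed coefficients.

The proof has two parts. First, we show that each weighted sum of the convexity and growth inequalities can be satisfied by some slow run of the method. This reduces to an optimal control problem whose best long-run rate is that of the cycle in Algorithm 2. Second, a fixed point theorem produces one slow run satisfying all the inequalities. Only the second part uses continuity.

## V. Proposed restart scheme

Define $r(s)$ by $T_\gamma(r_0,r(s))=s$. Given $s_0\in(0,T)$ and a small $\delta>0$, the test will choose between continuing from phase $s_0+\delta$ and from phase $s_0-\delta$. It therefore advances or delays the next restart. Let
$$r_\pm=r(s_0\pm\delta),\qquad S_\pm=S_\gamma(r_\pm),\qquad p_\pm=\frac{e^{\mp c_\star\delta}}{2\cosh(c_\star\delta)},$$
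$$\hat r=p_+r_++p_-r_-,\qquad \hat S=p_+S_++p_-S_-,\qquad \hat\gamma=\frac{\hat S-1}{\hat r^2}.$$
Let $\hat r_0$ be the solution near $r_0$ of $I_{\hat\gamma}(\hat r_0)=I_\gamma(r_0)$. Put $\hat t=(1+\hat r_0)/(1+r_1)$ and $\hat T=T_{\hat\gamma}(\hat r_0,\hat r)$.

For a pair $(x,z)$, define
$$z_\pm=x+\frac{S_\pm}{\hat S}(z-x),\qquad V_\pm=V_{r_\pm,S_\pm}(x,z_\pm),\qquad \Delta=p_+V_+-p_-V_-.$$
Formula (2) gives
$$p_+V_++p_-V_-=V_{\hat r,\hat S}(x,z)=:\hat V.\tag{3}$$

> **Algorithm 3:** Partial restart with a test.
>
> Initialize and return as in Algorithm 2. Repeat the cycle:
> 1. Perform two cycles of Algorithm 2.
> 2. Set $z\gets x+\hat t(z-x)$ and run $\mathrm{Arc}(\hat\gamma,\hat r_0,\hat r)$.
> 3. Compute the estimate $\tilde\Delta$ of Property 4. Choose the sign $+$ if $\tilde\Delta\le0$, and $-$ otherwise.
> 4. Set $z\gets z_\pm$ and run $\mathrm{Arc}(\gamma,r_\pm,r_1)$.

The next two properties show that the average (3) is cheaper to guarantee than either branch separately, and that the better branch can be recognized accurately enough.

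**Property 3.** There is $s_0\in(0,T)$ such that, for all sufficiently small $\delta>0$,
$$\mathcal N:=\ln\frac{1+\hat r_0}{1+r_0}+c_\star(\hat T-s_0)+\ln\cosh(c_\star\delta)<0.$$

*Proof.* See Appendix E.

**Property 4.** Let Assumption 1 hold, and let $V_{\rm in}$ be the value of $V_{r_1,S_\gamma(r_1)}$ at the start of a cycle. For small $\delta$ and $q$, a number $\tilde\Delta$ can be computed from the oracle answers such that, at step 3,
$$\hat V+\Sigma\le(1+O(\sqrt q))\,t^2\hat t\,V_{\rm in},\qquad |\tilde\Delta-\Delta|\le K\delta\,\Sigma$$
for some $\Sigma\ge0$. The constant $K$ does not depend on $\delta,q,n,f$.

*Proof.* See Appendix D.

**Theorem 3.** There are $s_0$, $\delta$ and $c>c_\star$ such that Algorithm 3 attains the constant $c$ under Assumption 1.

*Proof.* Fix $s_0$ and $\delta$ with $\mathcal N<0$ and $K\delta\le1$. By (3), the chosen branch satisfies
$$2p_\pm V_\pm=\hat V\pm\Delta\le\hat V+|\tilde\Delta-\Delta|\le\hat V+\Sigma.$$
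The cycle therefore contracts the potential by $(1+O(\sqrt q))\rho_\pm$, where $\rho_\pm=t^2\hat t/(2p_\pm)$. It costs $T_\pm/\sqrt q+O(1)$ calls, where $T_\pm=3T+\hat T-s_0\mp\delta$. For both signs,
$$\ln\rho_\pm+c_\star T_\pm=\mathcal N<0.$$
As in Theorem 1, every $c<c_\star+|\mathcal N|/T_-$ is attained. ∎

## VI. Conclusions

For smooth convex problems with QFG, in high dimension and as $\kappa\to\infty$, the optimal rate constant of continuous deterministic methods is $c_\star$. A periodic partial restart attains it, and a test on the observed data strictly improves it. Performance-based restart is therefore more than a way of coping with unknown parameters. The optimal constant of unrestricted methods remains open, but it cannot be found by optimizing prescribed coefficients.

## Appendix

### A. Proof of Property 2

Write $F=qE$ and $g=\nabla f(y)$. The descent lemma gives $f(v)-f^*\le F+\frac12\|v-x\|^2$ for all $v$. Taking $v=x$ gives $f(x)-f^*\le qE$. Taking $v=\bar x+u/(1-\mu)$, whose projection is $\bar x$, and using QFG gives $E\ge U$. The form $(1+r)U-\langle u,w\rangle+\|w\|^2/(2S)$ is positive definite when $1+r>S$. This proves (i). Claim (iii) follows by substitution in (2).

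For (ii), consider one step and mark its output with $+$. The interpolation inequality for smooth convex functions [15] gives, for every minimizer $p$,
$$F_+-F\le\langle g,x_+-x\rangle,\qquad \sigma_1:=\langle g,x_+-p\rangle-F_+\ge0.\tag{4}$$

We have $r_+-r=\sqrt{2qrS_\gamma(r)}+O(q)$, which gives the number of steps, and $\vartheta b\to2$. Thus, for small $q$, there is $\vartheta'\in(0,1)$ with $(1-1/b)(1-\vartheta')=1-\vartheta$. The point $\xi=(1-\vartheta')x+\vartheta'z$ satisfies $x_+=(1-1/b)\xi+z_+/b$. Take $p=\bar\xi$.

We need one fact about projections. Suppose $v'=(1-\theta)v+\theta z$ with $\theta\in(0,1]$. The affine function $\lambda=\frac12\|\cdot-\bar v\|^2-\frac12\|\cdot-\overline{v'}\|^2$ satisfies $\lambda(v)\le0\le\lambda(v')$. Hence
$$0\le\lambda(v')\le\theta\lambda(z).\tag{5}$$
With $D=\frac12\|z-\bar x\|^2$, this shows that
$$\sigma_2:=D-\tfrac12\|z-p\|^2\ge0,\qquad\sigma_3:=\tfrac12\|z_+-p\|^2-D_+\ge0.$$

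Put $A=r/q$, $k=1-1/S_\gamma(r)$ and $\sigma=b\sigma_1+\sigma_2+\sigma_3$. Then $V=AF+D-\frac k2\|w\|^2$, $A_+=A+b$ and $w_+=(1-\vartheta)w+(b-1)g$. From (4),
$$V_+-V+\sigma\le(b-A_+\vartheta)\langle g,w\rangle+\Big(\frac{b^2}2-A_+\Big)\|g\|^2+\frac k2\|w\|^2-\frac{k_+}2\|w_+\|^2.$$
The right side vanishes because
$$k=k_+(1-\vartheta)^2,\qquad b-A_+\vartheta=k_+(1-\vartheta)(b-1),\qquad b^2-2A_+=k_+(b-1)^2.$$
The first identity is the definition of $\vartheta$. Each of the others reduces to $b^2=2A_++\gamma q^2A_+^2(2A+1)$, which is step 1. Therefore
$$V_++\sigma\le V.\tag{6}$$
The last value of $r$ is $r''+O(\sqrt q)$. By (i), replacing it with $r''$ costs a factor $1+O(\sqrt q)$. ∎

### B. Proof of Theorem 2

Let $\mathcal D$ be the set of nonnegative $N\times N$ matrices with row and column sums at most one. For $\Pi\in\mathcal D$ and $\eta\in(0,1)$, put $M=(1+\eta)\mathrm{Id}-\Pi$ and $m=M^\top\mathbf 1>0$. Define $h^k,\phi^k\in\mathbb R^N$ by
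$$h^k_j=1\ \ (j\le k),\qquad \phi^k_j=0\ \ (j<k),\qquad\phi^k_k=1,\qquad (Mh^k)_j=(M\phi^k)_j=0\ \ (j>k).$$
Principal submatrices of $M$ have nonnegative inverses. Hence $0\le\phi^k\le h^k\le\mathbf 1$. Moreover,
$$h^0=0,\qquad h^N=\mathbf 1,\qquad h^k-h^{k-1}=a_k\phi^k,\quad a_k\in[0,1].$$
With $d_k=(M\phi^k)_k$, we have $(Mh^k)_k=a_kd_k$ and $m^\top\phi^k=\mathbf 1^\top M\phi^k\le d_k$.

**Lemma 1.** For every $c>c_\star$ there is $K_0\ge1$ such that the following holds for all small $q$ and all $N,\eta,\Pi$. With $\epsilon=e^{-cN\sqrt q}/K_0$, at least one of the numbers
$$\Gamma_k=a_k^2\,m^\top\phi^k-2q\Big(\sum_jm_j(h^k_j)^2+\epsilon\,\mathbf 1^\top m\Big),\qquad k=1,\dots,N,$$
is positive.

The lemma is proved in Appendix C. We now deduce the theorem, taking $x_0=0$.

*A run for each parameter.* The parameter is $(\Pi,F)\in\Theta=\mathcal D\times\prod_j[0,B_j]$, where the $B_j$ are chosen below. Let $\xi_k\ge0$ be given by
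$$\xi_k^2=\frac{\max(\Gamma_k,0)}{\sum_i\max(\Gamma_i,0)}\quad(k\le N),\qquad \xi_{N+1}^2=\epsilon,$$
and put $v^k=(h^k+h^{k-1})/2$.

For $j=1,\dots,N+1$, we choose the following continuously on $\Theta$:

- a point $y_j$ within $\eta$ of the method's next query and outside the span of the earlier $y_i,e_i$;
- a unit vector $e_j$ orthogonal to $y_1,\dots,y_j,e_1,\dots,e_{j-1}$.

These choices are possible. The orthogonal complements involved are vector bundles over the contractible set $\Theta$, so they are trivial. The complement used for $y_j$ has rank greater than $\dim\Theta=N^2+N$. By smooth approximation and Sard's theorem, its sections can be approximated by sections that never vanish.

For $j\le N$, put
$$x_j=\sum_{k\le j}\xi_k(v^k_j-1)e_k,\qquad g_j=y_j-x_j.$$
Answer the query with the value $F_j+\frac12\|g_j\|^2$ and the gradient $g_j$. Finally, let $x^*=-\sum_{k\le N+1}\xi_ke_k$ and $u_j=x_j-x^*$.

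We have $\|x_j\|\le1$ and $\|u_j\|\le2$. By continuity of $\Psi_j$, the norm $\|g_j\|$ is bounded in terms of $B_1,\dots,B_{j-1}$, uniformly in $\eta$. We can thus choose the $B_j$ recursively so that $B_j\ge\langle g_j,u_j\rangle$ on every run.

For a matrix $M'$, define the linear function
$$\mathcal L(M')=\sum_j\langle g_j,(M'u)_j\rangle-\frac q2\sum_j(M'^\top\mathbf 1)_j\|u_j\|^2.$$
The vector $(Mu)_j$ has no component along $e_k$ for $k<j$, and $g_j$ has none for $k>j$. Hence $\langle g_j,(Mu)_j\rangle=\xi_j^2a_j^2d_j/4$, whatever the method does. Since $0\le v^k\le h^k$,
$$\mathcal L(M)\ge\tfrac14\sum_{k\le N}\xi_k^2\Gamma_k\ge0.\tag{7}$$

*The fixed point.* Define
$$\hat F_i=\max\Big\{\frac q2\|u_{j_0}\|^2+\sum_{l<p}\langle g_{j_l},u_{j_{l+1}}-u_{j_l}\rangle\Big\},$$
where the maximum is over sequences of distinct indices $j_0,\dots,j_p=i$ with $p\ge0$. Consider the correspondence
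$$(\Pi,F)\mapsto\arg\min_{\Pi'\in\mathcal D}\mathcal L\big((1+\eta)\mathrm{Id}-\Pi'\big)\times\{\min(\hat F,B)\}.$$
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At that point, (7) implies $\mathcal L((1+\eta)\mathrm{Id}-\Pi')\ge0$ for every $\Pi'\in\mathcal D$.

Let $\eta\to0$ along a subsequence on which the runs converge. By continuity, the limit is an exact run of the method. It satisfies $\mathcal L(\mathrm{Id}-\Pi')\ge0$ on $\mathcal D$.

Take for $\Pi'$ the matrix of a cycle, extended by the identity. The resulting inequality shows that repeating indices cannot increase $\hat F_i$. Taking the matrix of a path ending at $i$ gives $\hat F_i\le\langle g_i,u_i\rangle\le B_i$. Hence $F=\hat F$, and
$$\frac q2\|u_i\|^2\le F_i\le\langle g_i,u_i\rangle,\qquad F_i\ge F_j+\langle g_j,x_i-x_j\rangle.\tag{8}$$

*The function.* Let $G$ be the largest convex function with $G(x_j)\le F_j$ and $G(x^*)\le0$. By (8),
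$$G(x_j)=F_j,\qquad g_j\in\partial G(x_j),\qquad G\ge\tfrac q2\|\cdot-x^*\|^2.$$
Its Moreau envelope $f(y)=\min_x\{G(x)+\frac12\|x-y\|^2\}$ reproduces all the answers. It satisfies Assumption 1 with $\mu=q/(1+q)$ and has the unique minimizer $x^*$.

Since $y_{N+1}\perp e_{N+1}$, we have $f(y_{N+1})\ge\epsilon/(2\kappa)$, while $0<f(0)\le1$. Applying Lemma 1 with a slightly smaller $c$ absorbs the difference between $\sqrt q$ and $1/\sqrt\kappa$. ∎

### C. A growth problem and the proof of Lemma 1

A *population* has members $j=1,\dots,J$ with weights $m_j>0$ and levels $h_j\in[0,1]$. Member $j$ has mass $m_jh_j$. Put
$$A_l=\sum_{j\le l}m_jh_j,\quad K_l=\sum_{j\le l}m_jh_j^2,\quad C=A_J,\quad S=K_J,\quad k_l=\frac{K_l}S,\quad a_l=\sqrt{\frac{2S}{A_l}}.$$
In *mode* $l$, the members $j\le l$ are active and obey $\dot h_j=a_lh_j$. The others do not move. A trajectory runs over $s\in[0,T]$, may mix modes by convex combination, and ends with all levels equal to one. Consequently $h_1\le\dots\le h_J$ at all times. Its *gain* is $\ln(C(T)/C(0))-c_\star T$.

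**Lemma 2.** Every trajectory has gain at most $\ln3$.

*Proof.* We show that an optimal trajectory never reactivates a member, and then decompose it into the cycles of (1).

**Step 1: an optimal trajectory.** Bound $T$ and $J$ by their given values, and maximize the gain over controls, durations and weights of sum one. In the variables $(m_jh_j,m_jh_j^2)$ the vector fields extend continuously to a compact set, and $\dot C\le\sqrt2C$. A maximizer exists by Filippov's theorem [18]. Discard members of weight zero. We may assume $T>0$.

No level vanishes. Otherwise, let $l<J$ be the largest index with $A_l(0)=0$. Before $A_l$ reaches a small value $\alpha$, the modes $\le l$ are used for a time at least of order $\sqrt\alpha$. Indeed, they increase $\sqrt{A_l}$ at a bounded rate, while the other modes increase $A_l$ at rate $O(A_l)$. Delete this use of the modes $\le l$, keeping the path of $(h_j)_{j>l}$. Both $C(0)$ and the remaining duration change by $O(\alpha)$, so the gain increases. This is a contradiction.

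The maximum principle [18] now applies. The Hamiltonian is a constant $c'$, and $c'\ge c_\star$ because truncating the trajectory near $s=0$ cannot help. Write the costates as $c'm_jp_j$. Then
$$H_l:=\sum_{j\le l}m_jh_jp_j-\frac1{a_l}\le0,$$
with equality for the modes in use. Call $l$ *tied* if $H_l=0$. In mode $l$,
$$\dot p_j=-\frac{h_j}S-1_{j\le l}\Big(a_lp_j-\frac1{2A_l}\Big),\qquad p_j(0)=\frac1{c'C(0)}.$$

The sensitivities to the weights obey
$$\dot X_j=-\frac{h_j^2}{2S}+1_{j\le l}\frac{h_j}{2A_l},\qquad X_j(0)=h_j(0)p_j(0).$$
Thus $\sum_jm_jX_j=1/c'$ at all times. Optimality of the weights makes $X_j(T)$ independent of $j$.

For $i<l$, let $\rho=\sqrt{A_l/A_i}$ and $\beta_{il}=k_l-\rho k_i-\frac12+\frac1{2\rho}$. Differentiation gives
$$\dot H_l=-\beta_{il}\ \text{ in mode }i,\qquad \dot H_i=\beta_{il}/\rho\ \text{ in mode }l.\tag{9}$$
The ordering of the levels gives $k_i\le k_l/\rho^2$ and $K_l-K_i\ge h_{i+1}(A_l-A_i)$. These show, respectively, that $\beta_{il}>0$ if $k_l>\frac12$, or if
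$$2h_{i+1}\ge\frac{K_i}{A_i}+\frac S{2A_i}.\tag{10}$$

**Step 2: the mode never increases.** At $s=0$ the $p_j$ are equal, so only $J$ is tied. Suppose inductively that the mode is a nonincreasing step function up to a time $s'<T$. Let $l$ be the mode just before $s'$. Suppose that some lower mode, and no higher mode, is tied at $s'$.

Members that have been active since time zero satisfy $p_j=\chi-\omega h_j$ and $X_j=\chi h_j-\frac12\omega h_j^2$, where
$$\dot\chi=-a\chi+\frac1{2A},\qquad\dot\omega=-2a\omega+\frac1S,\qquad\omega(0)=0.$$
Unindexed symbols refer to the current mode. Put $Z=2S^2\chi\omega$ and $v_i=\sqrt{2SA_i}\,\chi$. For a tied mode $i$ not above the current one, $H_i=0$ reads
$$v_i(v_i-1)=k_iZ,\qquad v_i\ge1.\tag{11}$$

*(a) If $h_l(s')=1$, then $Z(s')<1.8$.* The members $j\ge l$ do not move after $s'$, so they all have $X_j(s')=\chi-\omega/2$. Hence $1/c'=C\chi-S\omega/2$. With $\Phi=S\chi$, $\nu=\omega/\chi=Z/(2\Phi^2)$ and $v=v_l$, this becomes
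$$\frac1{c'}=\Phi-\frac Z{4\Phi}+\frac\Phi Z\big[v-(1-\nu)v^2\big].\tag{12}$$
From $H_{l-1}\le0=H_l$ we get $1-\nu\ge1/(2v)$. Thus replacing $v$ by a larger number decreases the bracket.

There are two upper bounds for $v$. If $i<l$ is tied, the mass-weighted mean of $p_{i+1},\dots,p_l$ is $\chi/(v_i+v)$. This mean is at least $p_l=\chi(1-\nu)$, so $v\le\nu/(1-\nu)$. Also, (11) gives $v\le W$, where $W(W-1)=Z$ and $W>1$. Substituting each bound in (12),
$$\frac1{c'}\ge\max\Big\{\Phi+\frac{2-Z}{4\Phi},\ \frac{W(W+1)}{4\Phi}\Big\}.$$
The two terms agree at $\Phi^2=(W^2-1)/2$. If $Z\ge1.8$, then $W>1.93$, the first term increases beyond that point, and the second is decreasing. Therefore
$$\frac1{c'^2}\ge\frac{W^2(W+1)}{8(W-1)}>1.46>\frac1{c_\star^2},$$
which contradicts $c'\ge c_\star$.

*(b) In all cases, $Z(s')<2$.* Let $l^*$ be the largest index with $h_{l^*}(s')<1$. By (a), we may assume $l^*\ge l$. After $s'$, mode $l^*$ is used and no higher mode is, so $k_{l^*}$ is nondecreasing.

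Suppose $k_{l^*}(s')>\frac12$. By (9), $H_{l^*}$ is then nonincreasing after $s'$, and decreases strictly whenever a lower mode is used. So $l^*$ must be the only mode used immediately after $s'$. But then $\dot H_i>0$ for a tied $i<l$, which is impossible. Hence $k_{l^*}(s')\le\frac12$, and in particular $l^*<J$.

Let $s''<s'$ be the switching time at which the mode first became $\le l^*$. Part (a) applies there, so $Z(s'')<1.8$. On $[s'',s']$ we have $k\le k_{l^*}\le\frac12$, and $S(1-k_{l^*})$ is constant. Furthermore,
$$\frac{\dot Z}Z=a\Big(4k-3+\frac1{2v}+\frac vZ\Big),\qquad\frac{\dot S}S=2ak.$$
While $1.8\le Z\le2$, (11) gives $v\le1.62$, so $\dot Z/Z\le a(4k-1.79)$. This bound is positive only if $k>0.44$, and it is then at most $\dot S/(4S)$. While $k_{l^*}\in(0.44,0.5]$, the quantity $S$ grows by a factor at most $1.12$. Thus $Z(s')\le1.8\cdot1.12^{1/4}<2$.

*(c) Continuation.* Let $i<l$ be tied at $s'$. From $H_{i+1}\le0=H_i$ we get $2p_{i+1}\le\chi-\omega K_i/A_i$. By (11) and $Z<2$,
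$$2h_{i+1}\ge\frac{K_i}{A_i}+\frac\chi\omega=\frac S{2A_i}\Big(4k_i+\frac{2v_i}Z\Big)>\frac S{2A_i}(1+4k_i).\tag{13}$$
So (10) holds, and $\beta$ is positive for every pair of tied modes. By (9), only the smallest tied mode can be used immediately after $s'$. Call it $i$.

We check that (10) persists in mode $i$. Both $P=S-K_i$ and $K_i/A_i^2$ are constant, so the right side of (10), which equals $(P+3K_i)/(2A_i)$, is convex in $A_i$. At $k_i=\frac12$ it equals the conserved quantity $\frac S{2A_i}\,4\sqrt{k_i(1-k_i)}$. By (13), this value and the initial value are below $2h_{i+1}$. For $k_i\ge\frac12$, the right side is at most $2K_i/A_i\le2h_{i+1}$.

Hence every $H_{l'}$ with $l'>i$ decreases strictly. The mode remains $i$ until a lower mode ties, or until $T$. This completes the induction.

**Step 3: decomposition into cycles.** The optimal trajectory consists of finitely many arcs, and its inactive members have level one. Put $I=C/S$ and $\tau=\sqrt{A/C}$. A switch preserves $I$ and lowers $\tau$. The first arc has $\tau=1$, and the last ends at $I=1$.

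On every arc except the first, $P=C-A=S-K$ is a positive constant. With $r=A/P$ we have $K/P=\gamma r^2$ for some constant $\gamma$, and
$$\dot r=\sqrt{2rS_\gamma(r)},\qquad I=I_\gamma(r).$$
These curves are nested. Each rises from $I=1$ to a peak and returns to $I=1$. Along any arc,
$$d\ln C-c_\star\,ds=G(I,\tau)\,d\ln I,\qquad G(I,\tau)=\frac{\tau(\tau-c_I)}{(2I-1)(\tau_I^2-\tau^2)},\tag{14}$$
where $\tau_I^2=(2I-2)/(2I-1)$ and $c_I=c_\star\sqrt{I/2}$. The arc rises when $\tau<\tau_I$ and falls when $\tau>\tau_I$.

The maximum of $2\tau_I^2/I$ is $(2\sqrt2-2)^2$, so $c_I>\tau_I$. The derivative $\partial_\tau G$ has the sign of $2\tau\tau_I^2-c_I(\tau^2+\tau_I^2)$, which is negative. Over a fixed range of $I$, the gain of a rising piece therefore increases when $\tau$ is lowered. The gain of a falling piece increases when $\tau$ is raised.

We now remove the arcs after the first, one at a time, without decreasing the gain.

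- An arc that only rises is replaced by the backward continuation of the next arc.
- An arc that only falls is replaced by the continuation of the preceding arc.
- If neither case occurs, choose the arc with the lowest peak. Delete its part above the higher of its two endpoints. This part is a cycle as in (1), so its gain is nonpositive. What remains only rises or only falls, and is replaced by the continuation of its neighbour as above.

Each operation leaves a sequence of arcs whose switches do not raise $\tau$. In the end one arc with $\tau=1$ remains. Its gain is at most
$$\int_1^\infty\max(1-c_I,0)\,\frac{dI}I\le\ln\frac2{c_\star^2}<\ln3.\qquad∎$$

*Proof of Lemma 1.* Here $a_k$ is as in Appendix B. Suppose that every $\Gamma_k\le0$. Add a member of weight $\epsilon\mathbf 1^\top m$ with $h^k=1$ and $\phi^k=0$ for all $k$. For the enlarged population, put
$$C_k=m^\top h^k,\qquad S_k=\sum_jm_j(h_j^k)^2,\qquad B_k=m^\top\phi^k.$$
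Then
$$C_k-C_{k-1}=a_kB_k,\qquad a_k^2B_k\le2qS_k,\qquad C_N/C_0>1/\epsilon.\tag{15}$$

Fix $\delta\in(0,1)$, $T>0$ and a block $k_0<k_1$ of length at most $T/\sqrt q$. We build a comparison population backwards, marking its quantities with a tilde. At $k_1$ it has mass $C_{k_1}$, all at level one. If $a_k>\delta$, leave it unchanged. Otherwise, multiply by $\lambda=1-a_k$ the levels of its lowest-level portion of mass $B_k$, splitting a member if necessary. By (15),
$$C_k\le\tilde C_k\le C_k+2T\sqrt q\,C_{k_1}/\delta.\tag{16}$$

We claim that $S_k\le\tilde S_k$. Define the concave nondecreasing function
$$\mathcal K_k(b)=\max\Big\{\sum_j\theta_jm_j(h_j^k)^2:\ 0\le\theta_j\le1,\ \sum_j\theta_jm_jh_j^k\le b\Big\}.$$
We prove $\mathcal K_k\le\tilde{\mathcal K}_k$ by backward induction. A step with $a_k>\delta$ can only decrease $\mathcal K$. For any other step, convexity gives
$$(h-a_k\phi)^2\le(1-\lambda^2)(h-\phi)h+\lambda^2h^2.$$
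Take $\theta$ optimal at $k-1$, and put $b_1=\sum_j\theta_jm_j(h_j^k-\phi_j^k)\le\min(b,\tilde C_k-B_k)$. Then
$$\mathcal K_{k-1}(b)\le(1-\lambda^2)\tilde{\mathcal K}_k(b_1)+\lambda^2\tilde{\mathcal K}_k\big(b_1+(b-b_1)/\lambda\big).$$
By concavity, the right side is nondecreasing in $b_1$. At $b_1=\min(b,\tilde C_k-B_k)$ it equals $\tilde{\mathcal K}_{k-1}(b)$. The claim follows.

Read forwards, with all splits made in advance, the comparison population follows a trajectory of Lemma 2. Each step takes time at most
$$\frac{a_kB_k}{\sqrt{2\lambda^3\tilde S_kB_k}}\le\frac{\sqrt q}{(1-\delta)^{3/2}}.$$
Lemma 2 and (16) give, for small $q$,
$$C_{k_1}\le4\exp\big(c_\star T(1-\delta)^{-3/2}\big)\,C_{k_0}.$$
Choose $\delta$ small and $T$ large, and multiply over the blocks. This gives $C_N/C_0\le K_0e^{cN\sqrt q}=1/\epsilon$, with $K_0$ depending only on $c$, and contradicts (15). ∎

### D. Proof of Property 4

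Call a quantity *known* if it can be computed from the oracle answers. We use the notation of Appendix A. Expanding squared distances along the segments $[x,z]$ and $[\xi,z_+]$, and using (5), gives
$$\begin{aligned}E_+&=E+\text{known},\\ D_+&=D-(r_+-r)E_++\text{known}-\sigma,\\ U_+&=(1-\vartheta)U+\vartheta D-qE_++\text{known}+O(\sigma).\end{aligned}\tag{17}$$
A partial restart with factor $t'$ preserves $E$ and $U$, and replaces $D$ by $t'D+(1-t')U+\text{known}$.

Let $\Sigma_0$ be the sum of all the $\sigma$ in steps 1 and 2 of Algorithm 3 and of the values $E-U$ at their three restarts. By (6) and Property 2(iii), the first inequality of Property 4 holds with $\Sigma$ a fixed positive multiple of $\Sigma_0$.

The transition matrices of (17) over these steps are uniformly bounded. Hence every value of $(E,D,U)$ is a known affine function of its value just after the first restart, up to an error $O(\Sigma_0)$. The three relations $E-U=O(\Sigma_0)$ form a linear system for that initial value. We show that its matrix has a nonsingular limit as $q\to0$.

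The limiting homogeneous equations are
$$\frac{dE}{dr}=0,\qquad\frac{dD}{dr}=-E,\qquad\frac{dU}{dr}=\frac{D-U}{rS_\gamma(r)}.$$
Suppose $U=E$ at all three restarts. Then $D-E$ has mean zero, with a positive weight, on each of the two arcs. If $E=0$, this forces $D=U=0$. If $E\ne0$, scale so that $E=1$. Then $D-E$ decreases on each arc, so it starts positive and ends negative. But the middle restart multiplies $D-E$ by $t>0$, a contradiction.

Solving the system with the unknown errors set to zero therefore estimates $(E,D,U)$ at step 3 within $O(\Sigma_0)$. Since $\langle u,w\rangle=U-D+\frac12\|w\|^2$, the number $\Delta$ is a linear combination of $E,D,U,\|w\|^2$ with coefficients $O(\delta)$. Substituting the estimates defines $\tilde\Delta$. ∎

### E. Proofs of Properties 1 and 3

For a cycle $(r_0,r_1)$, write $\Lambda=\ln\frac{1+r_1}{1+r_0}$, $I=I_\gamma(r_0)$ and $\tau_i=\sqrt{r_i/(1+r_i)}$. Introduce $0<\beta<\alpha<1$ by
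$$\tau_0=\frac{\sqrt\alpha-\sqrt\beta}{1-\sqrt{\alpha\beta}},\qquad\tau_1=\frac{\sqrt\alpha+\sqrt\beta}{1+\sqrt{\alpha\beta}}.$$
Let $\ell(x)=\operatorname{artanh}(\sqrt x)/\sqrt x$ and $j(\zeta)=\int_0^1(1+\zeta v^4)^{-1/2}dv$. Euler's addition theorem states that
$$\int_{u_0}^{u_1}\frac{du}{\sqrt{1+u^4}}=z\,j(z^4),\qquad z=\frac{u_1^2-u_0^2}{u_1\sqrt{1+u_0^4}+u_0\sqrt{1+u_1^4}}.$$
With $u=\gamma^{1/4}\sqrt r$, we obtain
$$\Lambda=4\sqrt{\alpha\beta}\,\ell(\alpha\beta),\qquad T=\frac{2\sqrt{2I\beta}}{1-\beta}\,j(\zeta),\tag{18}$$
where
$$I=1+\frac{(\alpha-\beta)^2}{2(\alpha+\beta)(1-\alpha)(1-\beta)},\qquad\zeta=\frac{4\beta^2}{(1-\beta)^4}\Big[\frac{2(1-\alpha)(1-\beta)}{\alpha+\beta}+\frac{(\alpha-\beta)^2}{(\alpha+\beta)^2}\Big].$$

*Proof of Property 1.* Take $(\alpha,\beta)=(0.6,0.09)$ and use $j(\zeta)\le1-\zeta/10+\zeta^2/24$. This gives $\Lambda/T>0.8302$.

The ratio $c(r_0,r_1)$ is a time average of $\tau\sqrt{2/I_\gamma(r)}$, and $I_\gamma(r)\ge1+r_0/2$ on the cycle. So $c(r_0,r_1)>0.83$ forces $r_0<4$ and keeps $r_1$ away from zero. It also bounds $r_1$, since $T\ge\int_4^{\sqrt{r_1}}dr/(2\sqrt r)$ for large $r_1$. The limits on the diagonal are at most $2\sqrt2-2$. Finally, increasing $r_0$ from zero reduces $T$ by order $\sqrt{r_0}$ and changes $\Lambda$ by $O(r_0)$. The maximum is therefore attained in the interior. ∎

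*Optimality conditions.* At a maximizer, the gain $\Lambda-c_\star T$ vanishes together with its derivatives in $(I,\gamma)$. By (14), the derivative in $I$ gives $G(I,\tau_0)=G(I,\tau_1)=:G_\star$. Since $2\tau_I^{-2}=\tau_0^{-2}+\tau_1^{-2}$, this yields
$$c_I=\frac{2\tau_0\tau_1}{\tau_0+\tau_1},\qquad G_\star=-\frac{c_I^2}{4(I-1)}.\tag{19}$$
The derivative in $\ln\gamma$ gives
$$G_\star I(\tau_1^2-\tau_0^2)+\frac{c_\star T}4-\frac{c_I}2(\tau_1-\tau_0)=0.$$
Together with $\Lambda=c_\star T$ and (19), this reads $\Lambda=2(1-G_\star)(\tau_1^2-\tau_0^2)$. In the variables $(\alpha,\beta)$, these two expressions for $\Lambda$ become
$$\ell(\alpha\beta)=\frac{1-\beta/\alpha}{(1-\beta)^2}\,j(\zeta),\tag{20}$$
$$\ell(\alpha\beta)=\Xi:=v\big[2+v(1-2\beta+\beta/\alpha)\big],\qquad v=\frac{1-\alpha}{1-\alpha\beta}.\tag{21}$$

**Lemma 3.** Let $d=(\tau_1-\tau_0)/(\tau_1+\tau_0)$. At every maximizer,
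$$(1-d)(3+d)>c_I^2+4(I-1).$$

*Proof.* We have $d=\sqrt{\beta/\alpha}\,(1-\alpha)/(1-\beta)$. After division by $1-d^2$, the claim is
$$1+\frac2{1+d}>R(\alpha,\beta):=\frac{\alpha-\beta}{1-\alpha\beta}\Big[1+\frac{2\alpha(1-\beta)}{(\alpha+\beta)(1-\alpha)}\Big].\tag{22}$$

The function $\Xi-\ell(\alpha\beta)$ decreases in $\alpha$, so its sign at a trial value locates the solution of (21). The power series of $\ell$ gives $(1-x)^2\ell(x)=1-\frac53x+\theta x^2$ with $\theta\in[\frac8{15},\frac23]$. Hence $\Xi-\ell$ has the sign of
$$Q=\alpha^2-4\alpha+2+\beta\Big(\frac{14}3\alpha-4+\frac1\alpha\Big)-\theta\alpha^2\beta^2.$$

*The case $\beta\le0.085$ is impossible.* Put $\alpha_-=0.5855+0.16\beta$. At $\alpha_-$ we have $Q\ge0.00081-0.0124\beta+0.065\beta^2>0$, while $Q<0$ at $\alpha=0.6$. So $\alpha_-<\alpha<0.6$.

The ratio $\zeta/\beta^2$ decreases in $\alpha$. Along $\alpha_-$ it is a sum of two log-convex functions of $\beta$, and its endpoint values are below $9.7$. Jensen's inequality gives $\ln j(\zeta)\ge-\zeta/10\ge-0.97\beta^2$. Also $\ln\ell(\alpha\beta)\le0.2\beta+0.076\beta^2$. Thus (20) would imply
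$$\frac{\ln(1-\beta/\alpha_-)-2\ln(1-\beta)}\beta-0.2-1.046\beta\le0.$$
Expanding the logarithms shows that the derivative of the left side is at most $0.47-1.3+1.13-1.046<0$. Its value at $\beta=0.085$ exceeds $0.001$. This is a contradiction.

*The case $\beta>0.085$.* Since $\alpha>\beta$, (21) gives $4/(1+\beta)^2>\ell(\beta^2)$, so $\beta<0.76$. On $[0.085,0.76]$ we have $Q>0$ at $\alpha=0.599$. Along $\alpha_+=0.574+0.3\beta$, the expression $Q$ with $\theta=8/15$ is convex in $\beta$ and negative at both endpoints. Hence $0.599<\alpha<\alpha_+$, and
$$d\le d_+(\beta):=\frac{0.5182\sqrt\beta}{1-\beta}.$$

The function $R$ increases in $\alpha$. It decreases along $\alpha_+$, because $\frac{\alpha-\beta}{1-\alpha\beta}$, $\frac\alpha{\alpha+\beta}$ and $\frac{1-\beta}{1-\alpha}$ all do. Direct evaluation gives:

| $\beta$ | 0.085 | 0.087 | 0.094 | 0.115 | 0.19 | 0.3 |
|---|---|---|---|---|---|---|
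| upper bound on $R(\alpha_+,\beta)$ | 2.712 | 2.7004 | 2.662 | 2.549 | 2.192 | 1.76 |
| lower bound on $1+2/(1+d_+)$ | | 2.713 | 2.7015 | 2.668 | 2.563 | 2.42 |

Both tabulated functions decrease, and each lower bound exceeds the upper bound in the preceding column. This proves (22) for $\beta\le0.3$. For larger $\beta$ we have $R<2$, and (22) follows from $d<1$. ∎

*Proof of Property 3.* For $\pi=(P,A,S)$, put $\gamma'=P(S-P)/A^2$. Let $r_0'$ be the solution near $r_0$ of $I_{\gamma'}(r_0')=I$, and define
$$\mathcal P(\pi)=\ln P+\ln(1+r_0')+c_\star T_{\gamma'}(r_0',A/P).$$
This function is smooth near the curve $\pi(s)=e^{-c_\star s}\big(1,r(s),S_\gamma(r(s))\big)$, and is constant on that curve. The definitions of Section V give
$$\mathcal N=\mathcal P\Big(\frac{\pi(s_0+\delta)+\pi(s_0-\delta)}2\Big)-\mathcal P(\pi(s_0))=\frac{\delta^2}2\,\nabla\mathcal P\cdot\pi''(s_0)+O(\delta^4).$$
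By continuity, it suffices to show that $\nabla\mathcal P\cdot\pi''<0$ at $s=T$.

Put $C=P+A$. On the set $C/S=I$, the difference $\ln C-\mathcal P$ is the gain of a cycle. It is nonpositive and vanishes at $\pi(T)$. Thus $d\mathcal P$ at $\pi(T)$ depends only on $dC$ and $dS$. Homogeneity and (14) then give
$$d\mathcal P=(1-G_\star)\frac{dC}C+G_\star\frac{dS}S.$$

Let $a=\sqrt{2/I}/\tau_1$ and $k=1-I(1-\tau_1^2)$. Before multiplication by $e^{-c_\star s}$, the curve satisfies at $s=T$
$$\frac{\dot C}C=a\tau_1^2,\qquad\frac{\dot S}S=2ak,\qquad\frac{\ddot C}C=a^2\tau_1^2\big(k+\tfrac12\big),\qquad\frac{\ddot S}S=2a^2k\big(k+\tfrac32\big).$$
Using (19), $\tau_1=c_I/(1-d)$ and $c_I^2=(1+d^2)\tau_I^2$, we obtain
$$\begin{aligned}\nabla\mathcal P\cdot\pi''&=ac_\star\big(k+\tfrac12\big)+2G_\star ka^2-c_\star^2\\&=-\frac d{I(1-d)}\Big[(1-d)(3+d)-c_I^2-4(I-1)\Big].\end{aligned}$$
This is negative by Lemma 3. ∎
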